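\documentclass[10pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alg}{Algorithm}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ah}{\hat{\mathcal{A}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Matrix-Weighted Preconditioners for Truncated Saddle Point Problems\\
in Multicomponent Phase Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Newton step for the semi-implicit Cahn-Hilliard system with $N$ phases and
obstacle potential is a saddle point problem in which the update at each node
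is confined to a face of the Gibbs simplex. For $N\ge3$ the projections onto
these faces need not commute. We ask whether such a truncation can be
compensated in a block diagonal preconditioner by one small weight matrix per
node, and we show that it can. We consider nonsingular systems obtained from
linear finite elements with constant mobility and gradient energy matrices,
first with lumped mass on nonobtuse meshes. If the product of the two matrices
is a multiple of the identity, the weights come from positive definite elliptic
solves and the condition number is less than $8$. In general the weights come
from shifted saddle point problems and the condition number is $O(1+\log\chi)$,
where $\chi$ is the ratio of the extreme eigenvalues of that product. With
exactly computed weights, both bounds are independent of the truncation, the
number of phases, the mesh, the time step and the interface width. Up to
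constants, they carry over to shape regular meshes, and to the consistent mass
matrix on quasi-uniform meshes. We also show that, with the usual first block,
no second block that treats the components separately has such uniform
eigenvalue bounds.
\end{abstract}

\noindent\textbf{\textit{Subject Classification: }}65F08, 65N22, 35J86

\section{Introduction}
The model of Cahn and Hilliard \cite{CH} describes how a quenched alloy splits
into regions of nearly pure phases. For a deep quench one uses the obstacle
potential, which was analyzed for two phases by Blowey and Elliott \cite{BE}. A
finite element method for several phases was studied by Barrett and Blowey
\cite{BB}. The discrete problems can be solved by the nonsmooth Schur-Newton
method of Gr\"aser and Kornhuber \cite{GK}, which was extended to $N$ phases in
\cite{GKS}. Each Newton step requires the solution of a linear system
\begin{align}\label{eq:intro}
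\begin{pmatrix}\hat A&\hat B^T\\ \hat B&-C\end{pmatrix}
\begin{pmatrix}u\\ w\end{pmatrix}=\begin{pmatrix}f\\ g\end{pmatrix}
\end{align}
for the updates of the concentration and of the chemical potential. The hats
indicate truncation: at a node $p$, the value $u_p$ must lie in a subspace
$F_p\subset\R^{N-1}$, the direction space of a face of the Gibbs simplex.
Nothing is known in advance about how $F_p$ varies from node to node.

For two phases, Kumar \cite{Kumar16,Kumar17} studied preconditioners for
\eqref{eq:intro} that are based on the nonstandard norms of Zulehner \cite{Z}.
Without truncation, his block diagonal preconditioner gives a condition number
of at most $\sqrt2$. It is shown in \cite{Kumar17} that truncation does not move
the two ends of its spectrum outwards. The behaviour of the inf-sup constant,
that is, of the eigenvalues nearest to zero, is the subject of a conjecture
there, and multicomponent models are left for later work. For several phases
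and smooth potentials, preconditioners were analyzed by Boyanova and Neytcheva
\cite{BN} and by Bosch and Stoll \cite{BS}. The robustness of the
preconditioners for regularized obstacle potentials in \cite{BS,BKS} is
supported by experiments. Kay and Styles \cite{KS} treat the related multiphase
Allen-Cahn inequality. We know of no published sparse preconditioner for
\eqref{eq:intro} with $N\ge3$ whose eigenvalue bounds are uniform in the
truncation, the mesh and the parameters.

For two phases, truncation deletes rows and columns of an $M$-matrix. For three
or more it couples the components, and in general the $M$-matrix property is
lost. Its effect on the Schur complement is nonlocal. Our question is whether
this effect can nevertheless be represented locally. \emph{Is it enough to
change the mass terms of the block diagonal preconditioner by one matrix of
order $N-1$ per node, and must the resulting bounds depend on $N$?}

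We construct such weights, and the bounds do not depend on $N$. For lumped mass
on nonobtuse meshes, the standard isotropic model has its preconditioned
eigenvalues in $[-2.1,-0.27]\cup[1/\sqrt2,2.1]$ (Theorem~\ref{th:sw}). For
arbitrary constant positive definite mobility and gradient energy matrices, the
condition number grows at most like the logarithm of their contrast
(Theorem~\ref{th:mw}). Other meshes and the consistent mass matrix are treated
in Theorem~\ref{th:fem}. The subspaces $F_p$ are arbitrary as long as the system
is nonsingular. We also allow arbitrary positive semidefinite nodal Hessians,
which covers logarithmic potentials and penalty terms.

The proofs use several known ideas. The weights start from a matrix version of
the landscape function of Filoche and Mayboroda \cite{FM}, the response of an
elliptic operator to a constant load. The maximum principle is replaced by a
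form of Kato's inequality for vector fields \cite{HSU}. Approximating an
operator by its action on constants is the device of Coifman and Meyer that is
used in \cite{AHLMT}. For general mobilities we reverse the sign of the second
equation \cite{BGL} and sum over resolvents, as in real interpolation
\cite{Lun}. The observation that joins these ideas is Lemma~\ref{lem:freeze}.
The symmetrized landscape matrix can be indefinite, but one scalar smoothing
step makes it semidefinite, and gives an approximation whose error bound does
not involve the number of components.

Section~\ref{sec:not} fixes notation and Section~\ref{sec:model} introduces the
discrete problem. Section~\ref{sec:prop} explains why the weights must couple
the components and proves the approximation lemma. The preconditioners and their
eigenvalue bounds are in Section~\ref{sec:prec}.

\section{Notations}\label{sec:not}
We abbreviate symmetric positive definite by SPD and symmetric positive
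semidefinite by SPSD. The identity is $Id$, a scalar $\sigma$ added to an
operator means $\sigma\,Id$, and $|\xi|$ is the Euclidean norm. A \emph{field}
assigns a number, vector or matrix $x_p$ to each node $p$, and a vector $\xi$ is
identified with the constant field. Expressions such as $x\cdot y$ and $|x|^2$
are scalar fields, and matrix fields act node by node. Given nodal masses
$m_p>0$, we put
\[
\ip{x}{y}=\sum_p m_p\,x_p\cdot y_p,\qquad \|x\|^2=\ip xx,\qquad
\|x\|_Z^2=\ip{Zx}{x}\quad\text{for SPSD } Z .
\]
Adjoints $Z^*$, symmetry and the order of operators refer to this inner product.
We shall use that if $P$ is SPD and $0\le Z\le cP$, then
\begin{align}\label{eq:dual}
\|Zx\|_{P^{-1}}^2\le c\,\|x\|_Z^2 .
\end{align}
For $\cB$ SPD and $\mathcal A$ symmetric, $\kappa(\cB^{-1}\mathcal A)$ is the
ratio of the largest to the smallest modulus of an eigenvalue. These two moduli
are the extreme values of $\|\mathcal Ax\|_{\cB^{-1}}/\|x\|_{\cB}$.

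\section{Multicomponent Cahn-Hilliard Problem with Obstacle Potential}
\label{sec:model}
\subsection{The Model}
Let $\Omega\subset\R^d$ be a bounded connected polyhedral domain. The
concentrations take values in the Gibbs simplex
$G=\{u\in\R^N: u_i\ge0,\ \sum_iu_i=1\}$. We identify its tangent space
isometrically with $\R^n$, $n=N-1$, and take all derivatives in that space, so
no multiplier for the sum constraint is needed. The equations are
\[
\partial_tu=L\Delta w,\qquad
w\in-\Gamma\Delta u+\psi_0'(u)+\partial(\psi_1+I_G)(u),
\]
with homogeneous Neumann conditions. The mobility $L$ and the gradient energy
coefficient $\Gamma$ are constant SPD matrices of order $n$, the function
$\psi_0$ is smooth and concave, and $I_G$ is the indicator function of $G$. The
convex function $\psi_1$ vanishes for the obstacle potential, and is a multiple
of $\sum_iu_i\log u_i$ for the logarithmic one. We call
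\[
\chi=\lambda_{\max}(\Gamma L)/\lambda_{\min}(\Gamma L)
\]
the \emph{contrast}. The standard isotropic model, $\Gamma=\epsilon\,Id$ and
$L=Id$, has $\chi=1$.

\subsection{Time and space discretizations}
We take an Euler step of length $\tau$ in which only $\psi_0$ is explicit. In
space we use continuous piecewise linear elements, with nodal quadrature for
$\psi_1$. Let $K$ and $M$ be the scalar stiffness and mass matrices, $m_p$ the
row sums of $M$, and $M_0=\diag(m_p)$ the lumped mass matrix.

In a Newton step, $F_p\subset\R^n$ is the direction space of the smallest face
of $G$ that contains the current iterate at $p$. Let $H_p$ be the Hessian of
$\psi_1$ along this face, extended by zero. Let $Q$ be the space of all
$\R^n$-valued fields, and put
\[
\hat V=\{u\in Q: u_p\in F_p\text{ for all }p\},\qquad \hat X=\hat V\times Q .
\]
After a change of sign in $w$, the Newton matrix is symmetric, and its quadratic
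form on $\hat X$ is
\[
u^T(K\otimes\Gamma)u+\sum_pm_p\,u_p\cdot H_pu_p+2w^T(M\otimes Id)u
-\tau\,w^T(K\otimes L)w .
\]
We take $\Gamma^{1/2}u$ and $(\tau L)^{1/2}w$ as new unknowns, transform $F_p$
and $H_p$ accordingly, and keep the old names. The form becomes
\begin{align}\label{eq:form}
u^T(K\otimes Id)u+\ip{Hu}{u}+2w^T(M\otimes B)u-w^T(K\otimes Id)w,
\qquad B=(\tau L)^{-1/2}\Gamma^{-1/2}.
\end{align}
The extreme singular values $\beta_-\le\beta_+$ of $B$ satisfy
$(\beta_+/\beta_-)^2=\chi$. If $\chi=1$, then $B=\beta\,Id$. In the standard
model $\beta=\eta^{-1/2}$, where $\eta=\epsilon\tau$ as in \cite{Kumar17}.

From now on the $F_p$ are arbitrary subspaces and the $H_p$ are arbitrary SPSD
matrices. We make two assumptions.
\begin{itemize}
\item[(A1)] The subspaces $F_p$ together span $\R^n$.
\item[(A2)] In \eqref{eq:form}, $M$ is replaced by $M_0$, and $K_{pq}\le0$ for
$p\ne q$.
\end{itemize}
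The first only says that the system is nonsingular, see
Lemma~\ref{lem:nonsing}. The sign condition in the second holds on nonobtuse
meshes. Assumption (A2) is in force until Section~\ref{sec:fem}.

\section{Properties of the Truncated System}\label{sec:prop}
Let $\Lambda=M_0^{-1}K$, acting on each component of a field. Thus
\[
(\Lambda x)_p=m_p^{-1}\sum_{q\ne p}c_{pq}(x_p-x_q),\qquad c_{pq}=-K_{pq}\ge0 .
\]
This operator is SPSD, and its kernel consists of the constant fields. Let $T$
be the orthogonal projection of $Q$ onto $\hat V$. The form \eqref{eq:form} is
represented on $\hat X$ by the operator
\[
\Ah=\begin{pmatrix}A&TB^T\\ B&-\Lambda\end{pmatrix},\qquad
A=T(\Lambda+H)|_{\hat V}.
\]
We also write $J=\diag(Id,-Id)$ and $\cE=\diag(A,\Lambda)$. Then
$\ip{\Ah x}{Jx}=\|x\|_{\cE}^2$, and $\|u\|_\Lambda\le\|u\|_A$ for
$u\in\hat V$.

\begin{lemma}\label{lem:nonsing}
The operator $\Ah$ is nonsingular if and only if (A1) holds.
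\end{lemma}
\begin{proof}
If $\Ah(u,w)=0$, then $\|u\|_A^2+\|w\|_\Lambda^2=0$. Hence $w$ is constant and
$Bu=\Lambda w=0$, so $u=0$. The kernel therefore consists of the pairs $(0,\xi)$
for which $B^T\xi$ is orthogonal to every $F_p$.
\end{proof}

\subsection{Choice of norm: the components must be coupled}
For $B=\beta\,Id$, the truncation of the block diagonal preconditioner of
\cite{Kumar17} is $\diag(A+\beta,\Lambda+\beta)$, apart from rank one terms.

\begin{remark}
Truncation can lower the inf-sup constant already for two phases. In the
notation of \cite{Kumar17}, truncating all nodes leaves the matrix
$-\eta\bar K$ with preconditioner $\eta\bar K+\eta^{1/2}M$, where
$\bar K=K+mm^T$. On the unit square $\bar K\mathbf 1=M\mathbf 1$, which gives
the eigenvalue $-\eta^{1/2}/(1+\eta^{1/2})$.
\end{remark}

One might try to repair the second block one component at a time. Call an SPD
operator $\mathcal I_Q$ on $Q$ \emph{separable} if there is a basis
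$e_1,\dots,e_n$ of $\R^n$ such that
$\ip{\mathcal I_Q(\phi e_i)}{\phi' e_j}=0$ for $i\ne j$ and all scalar fields
$\phi,\phi'$. The basis need not be orthogonal. The operator may be dense and
may depend on the truncation in any way.

\begin{theorem}[{\bf Separable second blocks are not robust}]\label{th:sep}
Let $N=3$, $H=0$ and $B=\beta\,Id$ with $\beta\ge108$. Let $\Omega=(0,1)^2$
carry the uniform mesh of right triangles, with $1/h$ a multiple of $6$. There
is a truncation by edges of the Gibbs triangle, satisfying (A1), with the
following property. If $\mathcal I_Q$ is separable and the eigenvalues of
$\diag(A+\beta,\mathcal I_Q)^{-1}\Ah$ have moduli in $[a,b]$, $a>0$, then
\[
b^3/a^2\ge\beta/648 .
\]
\end{theorem}
\begin{proof}
Let $f_1,f_2,f_3$ be unit vectors along the edges of the triangle. Cut $\Omega$
into three vertical strips of equal width and let $F_p=\spn f_i$ in strip $i$.
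Nodes on a cut are assigned to either side.

The lines $f_i^\perp$ meet at angles of $60^\circ$. Hence one of them makes an
angle of at least $30^\circ$ with both $\spn e_1$ and $\spn e_2$. Fix this $i$,
write $f=f_i$, and let $g$ be a unit normal of $f$. By Cramer's rule, each
coordinate of $f$ in the basis $e_1,e_2$ is at most $\cot30^\circ=\sqrt3$ times
the same coordinate of $g$ in modulus. Separability gives
$\|\phi f\|_{\mathcal I_Q}^2\le3\|\phi g\|_{\mathcal I_Q}^2$ for every scalar
field $\phi$.

Let $\phi$ be the symmetric tent function of height one across strip $i$. Then
$\|\phi\|_\Lambda^2=12$ and $t:=\beta\|\phi\|^2\ge\beta/9\ge12$. We have
$\Ah(0,\phi g)=(0,-\Lambda\phi g)$. The upper eigenvalue bound implies
$\Lambda\le b\,\mathcal I_Q$, so the lower bound and \eqref{eq:dual} give
$a^2\|\phi g\|_{\mathcal I_Q}^2\le12b$. Finally
$t=\ip{\Ah(\phi f,0)}{(0,\phi f)}$, and therefore
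\[
t^2\le b^2(12+t)\,\|\phi f\|^2_{\mathcal I_Q}\le72\,t\,b^3/a^2 .\qedhere
\]
\end{proof}

\subsection{Nodal approximation of truncated resolvents}\label{sec:freeze}
We shall need the next two lemmas both for $A$ and for the whole system, so we
state them in general form. Let $E_p\subset\R^\nu$ be subspaces. Let $Z_p$ be
matrices of order $\nu$, not necessarily symmetric, with $\xi\cdot Z_p\xi\ge0$
for all $\xi$. Fix $\sigma>0$. For any $\R^\nu$-valued field $x$, define $y=Yx$
by
\begin{align}\label{eq:res}
y_p\in E_p,\qquad (\Lambda y+Zy+\sigma y-\sigma x)_p\perp E_p
\qquad\text{for all }p .
\end{align}
This problem is coercive, so $Y$ is a well defined linear map. We also use the
scalar, untruncated operator
\[
S_\sigma=\sigma(\Lambda+\sigma)^{-1}.
\]
It is symmetric and preserves constants. Its entries are nonnegative, because
$\Lambda+\sigma$ is an $M$-matrix.

\begin{lemma}[{\bf Pointwise bounds}]\label{lem:kato}
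If $y=Yx$, then at every node
\[
|y|^2\le S_{2\sigma}(x\cdot y)\qquad\text{and}\qquad |y|^2\le S_\sigma|x|^2 .
\]
\end{lemma}
\begin{proof}
Since $2y_p\cdot(y_p-y_q)\ge|y_p|^2-|y_q|^2$, we have
$2y\cdot\Lambda y\ge\Lambda|y|^2$. Multiplying \eqref{eq:res} by $2y_p$
therefore gives
\[
(\Lambda+2\sigma)|y|^2\le2\sigma\,x\cdot y .
\]
This is the first bound, as $(\Lambda+2\sigma)^{-1}$ has nonnegative entries.
Inserting $2x\cdot y\le|x|^2+|y|^2$ gives
$(\Lambda+\sigma)|y|^2\le\sigma|x|^2$, and the second bound follows in the same
way.
\end{proof}

The response of $Y$ to constant fields defines the following matrix fields,
where $S_{2\sigma}$ acts on each entry:
\begin{align}\label{eq:weights}
U_p\xi=(Y\xi)_p,\qquad W=\tfrac12(U+U^T),\qquad D=S_{2\sigma}W,\qquad
D'=Id-2W+D .
\end{align}

\begin{remark}
The matrices $W_p$ can be indefinite. Take two nodes with
$m_1=m_2=c_{12}=\sigma=1$, $Z=0$ and $E_p=\spn f_p$, where $f_1,f_2$ are unit
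vectors and $c=f_1\cdot f_2$ satisfies $0<|c|<1$. Then
$U_1=f_1(2f_1+cf_2)^T/(4-c^2)$ is the outer product of two independent vectors.
Its symmetric part has eigenvalues of both signs.
\end{remark}

\begin{lemma}[{\bf Nodal approximation}]\label{lem:freeze}
Let $\gamma=3^{1/4}$. Then $0\le D_p\le Id$ and $D'_p\ge0$ for all $p$, and
every field $x$ satisfies
\begin{align}
\bigl|\,\ip{Yx}{x}^{1/2}-\|x\|_D\,\bigr|
&\le\gamma\,\sigma^{-1/2}\|x\|_\Lambda,\label{eq:fr1}\\
\bigl|\,\ip{x-Yx}{x}^{1/2}-\|x\|_{D'}\,\bigr|
&\le\gamma\,\sigma^{-1/2}\|x\|_\Lambda.\label{eq:fr2}
\end{align}
\end{lemma}
\begin{proof}
For each node $p$, define two quadratic forms of the whole field $x$:
\[
a_p(x)=\bigl(S_{2\sigma}(x\cdot Yx)\bigr)_p,\qquad
b_p(x)=a_p(x)-2x_p\cdot(Yx)_p+|x_p|^2 .
\]
By Lemma~\ref{lem:kato}, $a_p(x)\ge|(Yx)_p|^2$ and $b_p(x)\ge|x_p-(Yx)_p|^2$.
Hence $a_p^{1/2}$ and $b_p^{1/2}$ are seminorms. On constant fields,
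\[
a_p(\xi)=\xi\cdot D_p\xi,\qquad b_p(\xi)=\xi\cdot D'_p\xi ,
\]
so $D_p$ and $D'_p$ are SPSD. The second bound of Lemma~\ref{lem:kato} gives
$|U_p\xi|\le|\xi|$. Thus $W_p\le Id$, and by averaging $D_p\le Id$. Since
$S_{2\sigma}$ is symmetric and preserves constants,
\[
\sum_pm_pa_p(x)=\ip{Yx}{x},\qquad\sum_pm_pb_p(x)=\ip{x-Yx}{x}.
\]

Let $x^{(p)}$ be the field $q\mapsto x_q-x_p$. It vanishes at $p$, so
$b_p(x^{(p)})=a_p(x^{(p)})$. Apply the triangle inequality first to each
seminorm, writing $x$ as the constant $x_p$ plus $x^{(p)}$, and then to the sum
over $p$. This bounds the left sides of both \eqref{eq:fr1} and \eqref{eq:fr2}
by $\delta^{1/2}$, where
\[
\delta=\sum_pm_p\,a_p(x^{(p)}).
\]
The Cauchy-Schwarz inequality and the second bound of Lemma~\ref{lem:kato} give
\[
a_p(x^{(p)})\le\bigl(S_{2\sigma}|x^{(p)}|^2\bigr)_p^{1/2}\,
\bigl(S_{2\sigma}S_\sigma|x^{(p)}|^2\bigr)_p^{1/2}.
\]
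For a symmetric scalar operator $S$ that preserves constants, expanding the
square shows that
\[
\sum_pm_p\bigl(S|x^{(p)}|^2\bigr)_p=\sum_{p,q}m_pS_{pq}|x_q-x_p|^2
=2\ip{(Id-S)x}{x}.
\]
By the spectral theorem, $Id-S_{2\sigma}\le\Lambda/(2\sigma)$ and
\[
Id-S_{2\sigma}S_\sigma\le(Id-S_{2\sigma})+(Id-S_\sigma)\le3\Lambda/(2\sigma).
\]
A second use of the Cauchy-Schwarz inequality yields
$\delta\le\sqrt3\,\sigma^{-1}\|x\|_\Lambda^2$.
\end{proof}

\section{Preconditioners for the Linear System}\label{sec:prec}
\subsection{Single Weight Preconditioner (SW)}
Here $\chi=1$, so that $B=\beta\,Id$. We use Section~\ref{sec:freeze} with
$\nu=n$, $E_p=F_p$, $Z=H$ and $\sigma=\beta$. Then $Y=\beta(A+\beta)^{-1}T$, and
the weight $D$ of \eqref{eq:weights} is computed as follows.

\begin{alg}
Objective: compute the weight $D$.
\begin{enumerate}
\item For each coordinate vector $e_i$ of $\R^n$, solve
$(A+\beta)y^i=\beta\,Te_i$. Let $U_p$ have the columns $y^1_p,\dots,y^n_p$.
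\item Solve the $n(n+1)/2$ scalar problems $(\Lambda+2\beta)D=\beta(U+U^T)$.
\end{enumerate}
\end{alg}
The preconditioner is
\[
\cB_{\tt sw}=\begin{pmatrix}A+\beta&\\ &\Lambda+\beta D\end{pmatrix}.
\]
The first step of the algorithm uses the first block of $\cB_{\tt sw}$, and the
operator in the second step does not depend on the truncation. If nothing is
truncated and $H=0$, then $D=Id$ and we recover the unweighted preconditioner.

\begin{theorem}[{\bf Eigenvalue bound for $\cB_{\tt sw}^{-1}\Ah$}]\label{th:sw}
Assume (A1), (A2) and $B=\beta\,Id$ with $\beta>0$. Then $\cB_{\tt sw}$ is SPD
and
\[
\lambda(\cB_{\tt sw}^{-1}\Ah)\in[-2.1,\,-0.27]\cup[1/\sqrt2,\ 2.1].
\]
\end{theorem}
\begin{proof}
Dividing both operators by $\beta$ and rescaling $c_{pq}$ and $H$, we may assume
that $\beta=1$. For $x=(u,w)$ put
\[
a=\|u\|_{A+1},\qquad k=\|w\|_\Lambda,\qquad s=\|w\|_D,\qquad
r=\ip{(A+1)^{-1}Tw}{w}^{1/2}.
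\]
Then $|\ip uw|\le ar$, and \eqref{eq:fr1} says that $|r-s|\le\gamma k$. By (A1),
$k=r=0$ forces $w=0$. Hence so does $k=s=0$, and $\cB_{\tt sw}$ is SPD.

\emph{Outer bounds.} Let $t=2.1$. Since $|\ip uw|\le a(s+\gamma k)$, Young's
inequality gives
\begin{align*}
\ip{\Ah x}{x}&\le a^2+2a(s+\gamma k)-k^2
\le\Bigl(1+\frac1t+\frac{\sqrt3}{t+1}\Bigr)a^2+t(s^2+k^2),\\
-\ip{\Ah x}{x}&\le2a(s+\gamma k)+k^2
\le\Bigl(\frac1t+\frac{\sqrt3}{t-1}\Bigr)a^2+t(s^2+k^2).
\end{align*}
Both coefficients of $a^2$ are less than $2.06$. As
$\|x\|_{\cB_{\tt sw}}^2=a^2+s^2+k^2$, every eigenvalue has modulus at most $t$.

Zero is not an eigenvalue, by Lemma~\ref{lem:nonsing}. An eigenvector satisfies
\begin{align}\label{eq:eig}
Au+Tw=\lambda(A+1)u,\qquad u-\Lambda w=\lambda(\Lambda+D)w .
\end{align}

\emph{Negative eigenvalues.} Suppose that $\lambda=-\mu$ with $0<\mu\le0.27$.
The first equation gives $u=-((1+\mu)A+\mu)^{-1}Tw$. Hence $w\ne0$ and
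$-\ip uw\ge r^2/(1+\mu)$. Testing the second equation with $w$, we get
\[
\mu s^2\ge(1-\mu)k^2+\frac{r^2}{1+\mu}=:\rho>0 .
\]
On the other hand, by the Cauchy-Schwarz inequality,
\[
\mu s^2\le\mu(r+\gamma k)^2\le\mu\Bigl(1+\mu+\frac{\sqrt3}{1-\mu}\Bigr)\rho .
\]
The factor in front of $\rho$ increases with $\mu$, and is less than $0.99$ at
$\mu=0.27$. This is a contradiction.

\emph{Positive eigenvalues.} Suppose that $0<\lambda<1/\sqrt2$. The second
equation of \eqref{eq:eig} gives $w=((1+\lambda)\Lambda+\lambda D)^{-1}u$, so
$u\ne0$. Test the first equation with $u$, and use $D\le Id$ and
$\|u\|_A\ge\|u\|_\Lambda$. The result is $\ip{\varphi(\Lambda)u}{u}\le0$, where
\[
\varphi(z)=(1-\lambda)z-\lambda+\frac1{(1+\lambda)z+\lambda}
=\frac{z^2+1-\lambda^2(z+1)^2}{(1+\lambda)z+\lambda}.
\]
But $\varphi(z)>0$ for all $z\ge0$, which is again a contradiction.
\end{proof}

\begin{corollary}[{\bf Condition number estimate for $\cB_{\tt sw}^{-1}\Ah$}]
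Under the assumptions of Theorem~\ref{th:sw},
$\kappa(\cB_{\tt sw}^{-1}\Ah)\le 2.1/0.27<8$.
\end{corollary}

\subsection{Multiple Weight Preconditioner (MW)}
Now let $B$ be arbitrary. Suppose for a moment that $H=0$ and that $F_p=\spn f$,
$|f|=1$, throughout some region. There the system contains the scalar problem
with coupling $\beta=|Bf|$. Truncation can thus produce every scale between
$\beta_-$ and $\beta_+$. We cover this range by the shifts
\[
\sigma_j=4^j\beta_-,\quad 0\le j\le\ell-1,\qquad
\ell=1+\lceil\log_{16}\chi\rceil ,
\]
so that $\sigma_{\ell-1}\ge\beta_+$.

Let $\cL=J\Ah$. Its symmetric part is $\cE$, its skew part has norm at most
$\beta_+$, and $\cL^*=J\cL J$. It has the form considered in
Section~\ref{sec:freeze}, with
\[
\nu=2n,\qquad E_p=F_p\times\R^n,\qquad
Z_p=\begin{pmatrix}H_p&B^T\\ -B&0\end{pmatrix}.
\]
For $\sigma=\sigma_j$, form the field $\sigma_jD'$ from \eqref{eq:weights} and
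delete its two off-diagonal blocks of order $n$. Call the result $D_j$, and use
the same name for its compression to $\hat X$. The preconditioner is
\[
\cB_{\tt mw}=\ell\,\cE+\sum_{j=0}^{\ell-1}D_j .
\]
It is block diagonal, and each block is a multiple of the Laplacian plus one
SPSD matrix per node.

For the analysis we introduce the following operators on $\hat X$:
\[
Y_j=\sigma_j(\cL+\sigma_j)^{-1},\qquad
\cL_j=\cL Y_j=\sigma_j(Id-Y_j),\qquad \Phi_j=\tfrac12(\cL_j+\cL_j^*).
\]
Here $Y_j$ is the restriction to $\hat X$ of the map in \eqref{eq:res}, and
$\cL_j$ is the Yosida approximation of $\cL$. Since $\cL_j^*=J\cL_jJ$, the
operator $\Phi_j$ is the block diagonal part of $\cL_j$.

If $y=Y_jx$, then $\cL y=\sigma_j(x-y)$. Testing with $y$ shows that
$\|y\|\le\|x\|$ and that
\begin{align}
\|y\|_{\cE}^2+\sigma_j\|y\|^2&=\sigma_j\ip xy\le\sigma_j\|x\|^2,
\label{eq:id1}\\
\|y\|_{\cE}^2+\sigma_j\|x-y\|^2&=\|x\|_{\Phi_j}^2\le\sigma_j\|x\|^2 .
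\label{eq:id2}
\end{align}
In particular $\Phi_j$ is SPD, because $\cL$ is nonsingular. The operator
$\cL^*$ also has symmetric part $\cE$, so the same relations hold for
$y=Y_j^*x$. We shall compare both $\cB_{\tt mw}$ and $\cL$ with the dense SPD
operator
\[
\cG=\ell\,\cE+\sum_{j=0}^{\ell-1}\Phi_j .
\]

\begin{lemma}[{\bf Spectral equivalence}]\label{lem:equiv}
There holds $\frac27\,\cG\le\cB_{\tt mw}\le\frac72\,\cG$. This remains true if
both sums run over the same subset of the indices.
\end{lemma}
\begin{proof}
Both operators are block diagonal, so it is enough to consider $x=(u,0)$ and
$x=(0,w)$. Put
\[
k^2=\ell\|x\|_{\cE}^2,\qquad r^2=\sum_j\|x\|_{\Phi_j}^2,\qquad
s^2=\sum_j\|x\|_{D_j}^2 .
\]
For such $x$, \eqref{eq:fr2} gives
$\bigl|\|x\|_{\Phi_j}-\|x\|_{D_j}\bigr|\le\gamma\|x\|_{\cE}$ for each $j$. Hence
$|r-s|\le\gamma k$, and
\[
s^2\le\Bigl(\frac27+\frac{2\sqrt3}5\Bigr)\Bigl(\frac72r^2+\frac52k^2\Bigr)
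\le\frac72r^2+\frac52k^2 .
\]
Thus $k^2+s^2\le\frac72(k^2+r^2)$. The roles of $r$ and $s$ can be exchanged.
\end{proof}

\begin{lemma}[{\bf Boundedness}]\label{lem:bdd}
For $x,x'\in\hat X$ we have $|\ip{\cL x}{x'}|\le6\,\|x\|_{\cG}\|x'\|_{\cG}$.
\end{lemma}
\begin{proof}
Write $t=\ell-1$ and split
\begin{align}\label{eq:split}
\cL=(\cL-\cL_t)+\sum_{j=0}^{t-1}(\cL_{j+1}-\cL_j)+\cL_0 .
\end{align}

\emph{First term.} We have $\cL-\cL_t=(Id-Y_t)(\cL+\sigma_t)(Id-Y_t)$. Put
$v=x-Y_tx$ and $v'=x'-Y_t^*x'$. The skew part of $\cL$ has norm at most
$\sigma_t$, so
\[
|\ip{(\cL+\sigma_t)v}{v'}|\le\|v\|_{\cE+2\sigma_t}\|v'\|_{\cE+2\sigma_t}.
\]
By \eqref{eq:id2},
\[
\|v\|_{\cE+2\sigma_t}^2\le2\|x\|_{\cE}^2+2\|Y_tx\|_{\cE}^2+2\sigma_t\|v\|^2
\le2\|x\|_{\cG}^2,
\]
and likewise for $v'$. This term contributes the constant $2$.

\emph{Middle terms.} We have $\cL_{j+1}-\cL_j=3\sigma_j(Id-Y_{j+1})(Id-Y_j)$. By
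\eqref{eq:id2},
\[
|\ip{(\cL_{j+1}-\cL_j)x}{x'}|\le\tfrac32\,\|x\|_{\Phi_j}\|x'\|_{\Phi_{j+1}} .
\]
By the Cauchy-Schwarz inequality, the whole sum contributes $3/2$.

\emph{Last term.} The $(1,1)$ block of $(\cL+\sigma_0)^{-1}$ is the inverse of
\[
R=A+\sigma_0+TB^T(\Lambda+\sigma_0)^{-1}B .
\]
The constant matrix $B$ commutes with $\Lambda$, and $B^TB\ge\sigma_0^2$. Hence,
for $u\in\hat V$,
\[
\ip{Ru}{u}\ge
\ip{\bigl(\Lambda+\sigma_0+\sigma_0^2(\Lambda+\sigma_0)^{-1}\bigr)u}{u}
\ge2\sigma_0\|u\|^2 .
\]
It follows that
\begin{align}\label{eq:gap}
\|(u,0)\|_{\Phi_0}^2=\sigma_0\|u\|^2-\sigma_0^2\ip{R^{-1}u}{u}
\ge\tfrac12\sigma_0\|u\|^2 .
\end{align}
By \eqref{eq:id2}, $\|\cL_0x\|^2\le\sigma_0\|x\|_{\Phi_0}^2$. Together with
\eqref{eq:gap}, this gives
\[
|\ip{\cL_0(0,w)}{(u,0)}|\le\sqrt2\,\|(0,w)\|_{\Phi_0}\|(u,0)\|_{\Phi_0}.
\]
The other off-diagonal block of $\cL_0$ is minus the adjoint of this one, and
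the diagonal part is $\Phi_0$. So $\cL_0$ contributes $1+\sqrt2$. The three
contributions add up to less than $6$.
\end{proof}

\begin{lemma}[{\bf Inf-sup condition}]\label{lem:infsup}
For $x\in\hat X$, let $z=\ell x+\sum_jY_j^*x$. Then
\[
\ip{\cL x}{z}=\|x\|_{\cG}^2,\qquad \|z\|_{\cG}\le(1+\sqrt5)\,\ell\,\|x\|_{\cG}.
\]
\end{lemma}
\begin{proof}
The identity follows from $Y_j\cL=\cL_j$. For the bound, fix $j$ and put
$y=Y_j^*x$ and $v=x-y$. We claim that
\begin{align}\label{eq:cross}
\|y\|_{\Phi_i}^2\le2\|x\|_{\Phi_i}^2+2\|x\|_{\Phi_j}^2\qquad\text{for all }i .
\end{align}
If $i\le j$, this follows from $y=x-v$ and
$\|v\|_{\Phi_i}^2\le\sigma_i\|v\|^2\le\|x\|_{\Phi_j}^2$. If $i>j$, let
$\omega=\sigma_j/\sigma_i<1$. Since $\cL^*y=\sigma_jv$, we have
$y-Y_i^*y=\sigma_i^{-1}Y_i^*\cL^*y=\omega Y_i^*v$. Then \eqref{eq:id2} and
\eqref{eq:id1} give
\begin{align*}
\|y\|_{\Phi_i}^2&=\|y-\omega Y_i^*v\|_{\cE}^2+\sigma_i\omega^2\|Y_i^*v\|^2\\
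&\le2\|y\|_{\cE}^2+2\omega^2\bigl(\|Y_i^*v\|_{\cE}^2+\sigma_i\|Y_i^*v\|^2\bigr)
\le2\|y\|_{\cE}^2+2\omega\sigma_j\|v\|^2\le2\|x\|_{\Phi_j}^2 .
\end{align*}
This proves \eqref{eq:cross}. As $\|y\|_{\cE}\le\|x\|_{\Phi_j}$, we obtain
\begin{align}\label{eq:each}
\|Y_j^*x\|_{\cG}^2\le3\ell\,\|x\|_{\Phi_j}^2+2\|x\|_{\cG}^2 .
\end{align}
The sum of the right sides over $j$ is at most $5\ell\|x\|_{\cG}^2$. Hence
$\sum_j\|Y_j^*x\|_{\cG}\le\sqrt5\,\ell\,\|x\|_{\cG}$.
\end{proof}

\begin{theorem}[{\bf Eigenvalue bound for $\cB_{\tt mw}^{-1}\Ah$}]\label{th:mw}
Assume (A1) and (A2), and let $\Gamma$ and $L$ be arbitrary constant SPD
matrices. Then $\cB_{\tt mw}$ is SPD and
\[
\frac1{12\,\ell}\le|\lambda(\cB_{\tt mw}^{-1}\Ah)|\le21 .
\]
\end{theorem}
\begin{proof}
The operator $J$ is an isometry for $\cG$ and $\cG^{-1}$. By
Lemmas~\ref{lem:bdd} and~\ref{lem:infsup}, the quotient
$\|\Ah x\|_{\cG^{-1}}/\|x\|_{\cG}$ lies between $1/((1+\sqrt5)\ell)$ and $6$. By
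Lemma~\ref{lem:equiv}, $\cB_{\tt mw}$ is SPD, and using it in place of $\cG$
changes the quotient by a factor of at most $7/2$.
\end{proof}

\begin{corollary}[{\bf Condition number estimate for $\cB_{\tt mw}^{-1}\Ah$}]
Under the assumptions of Theorem~\ref{th:mw},
\[
\kappa(\cB_{\tt mw}^{-1}\Ah)\le252\,\bigl(1+\lceil\log_{16}\chi\rceil\bigr).
\]
\end{corollary}

To compute $D_k$ one solves $2n$ systems with the shifted saddle point operator
$\Ah+\sigma_kJ$. The construction is not circular. If the shifts are taken in
decreasing order, each of these systems is preconditioned by the weights that
are already known.

\begin{theorem}[{\bf Preconditioners for the setup}]
Under the assumptions of Theorem~\ref{th:mw}, let $0\le k\le\ell-1$ and
$\cB_k=\ell\,\cE+\sigma_k+\sum_{j>k}D_j$. Then
\[
\frac1{12\,\ell}\le\bigl|\lambda\bigl(\cB_k^{-1}(\Ah+\sigma_kJ)\bigr)\bigr|\le30 .
\]
\end{theorem}
\begin{proof}
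Let $\cG_k=\ell\,\cE+\sigma_k+\sum_{j>k}\Phi_j$. By Lemma~\ref{lem:equiv}, it is
equivalent to $\cB_k$ with the factor $7/2$. It remains to bound
$J(\Ah+\sigma_kJ)=\cL+\sigma_k$ above and below in the norm of $\cG_k$.

For $k=\ell-1$ the boundedness constant is at most $2$, because
$\beta_+\le\sigma_k$. Otherwise, stop the splitting \eqref{eq:split} at
$\cL_{k+1}$. By \eqref{eq:id2}, $\|\cL_{k+1}+\sigma_k\|\le5\sigma_k$, so the
constant is at most $2+\frac32+5$.

For the lower bound take $z=\ell x+\sum_{j>k}Y_j^*x$. Since
$\ip{x}{Y_j^*x}\ge0$, we have $\ip{(\cL+\sigma_k)x}{z}\ge\|x\|_{\cG_k}^2$. By
\eqref{eq:cross} and $\|Y_j^*x\|\le\|x\|$, the estimate \eqref{eq:each} holds
for $j>k$ with $\cG_k$ in place of $\cG$. Hence
$\|z\|_{\cG_k}\le(1+\sqrt5)\,\ell\,\|x\|_{\cG_k}$.
\end{proof}

\begin{remark}[{\bf Solving with the blocks}]
Write the blocks of $\cB_{\tt sw}$, $\cB_{\tt mw}$ or $\cB_k$ as symmetric
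matrices, using orthonormal bases of the nodal subspaces. With $\ell=1$ for
$\cB_{\tt sw}$, the entry that couples nodes $p\ne q$ has norm at most
$\ell c_{pq}$, and the diagonal entry is at least
$\ell\sum_{q\ne p}c_{pq}\,Id$. These matrices are therefore block diagonally
dominant, a class for which \cite{KLPSS} gives nearly linear time solvers when
the block size is fixed. Any block may also be replaced by a spectrally
equivalent SPD operator, at the price of the equivalence constants.
\end{remark}

\subsection{General Meshes and the Consistent Mass Matrix}\label{sec:fem}
We now remove (A2). Let $\cB$ denote $\cB_{\tt mw}$ or, if $\chi=1$ and hence
$\ell=1$, either of the two preconditioners. In both cases $\ell\,\cE\le\cB$,
and the bounds of Theorem~\ref{th:mw} hold.

\begin{lemma}[{\bf Change of the diagonal blocks}]\label{lem:pert}
Assume (A1) and (A2) for $\Ah$. Let $\Ah'=\Ah+J(\cE'-\cE)$, where $\cE'$ is
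symmetric and block diagonal, and $\theta^{-1}\cE\le\cE'\le\theta\,\cB/\ell$ for
some $\theta\ge1$. Then
\[
\frac1{625\,\theta\,\ell}\le|\lambda(\cB^{-1}\Ah')|\le21+\theta .
\]
\end{lemma}
\begin{proof}
The upper bound holds because $\cE$ and $\cE'$ both lie between $0$ and
$\theta\cB$. For the lower bound, let $\|x\|_{\cB}=1$ and
$f=\|\Ah'x\|_{\cB^{-1}}$. Then $\|x\|_{\cE'}^2=\ip{\Ah'x}{Jx}\le f$. By
\eqref{eq:dual}, both $\|\cE x\|_{\cB^{-1}}^2$ and $\|\cE'x\|_{\cB^{-1}}^2$ are
at most $\theta f/\ell$. Therefore
\[
\frac1{12\,\ell}\le\|\Ah x\|_{\cB^{-1}}\le f+2\sqrt{\theta f/\ell}.
\]
With $s=\theta\ell f$, this gives $1/12\le s+2\sqrt s$, and so $s\ge1/625$.
\end{proof}

On a conforming simplicial mesh, define the graph Laplacian $\tilde K$ by
\[
v^T\tilde Kv=\sum_{e}|e|\,h_e^{-2}\sum_{\{p,q\}\subset e}(v_p-v_q)^2 .
\]
Here $e$ runs over the elements, with volume $|e|$ and diameter $h_e$, and
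$\{p,q\}$ runs over their edges. Build $\cB$ from $\tilde K$ and $M_0$.
Theorems~\ref{th:sw} and~\ref{th:mw} apply to this auxiliary problem, because
they use only that $K$ is the Laplacian of a connected weighted graph. Finally,
let $\Pi=M_0^{-1}M$.

\begin{theorem}[{\bf Condition number without (A2)}]\label{th:fem}
Assume (A1), and consider the system \eqref{eq:form} in one of two settings.
\begin{enumerate}
\item The mesh is shape regular, $M$ is replaced by $M_0$, and the
preconditioner is given by the norm $\|(u,w)\|_{\cB}$.
\item The mesh is shape regular and quasi-uniform, $M$ is the consistent mass
matrix, and the preconditioner is given by the norm $\|(u,\Pi w)\|_{\cB}$.
\end{enumerate}
Then the condition number is at most $C(1+\log\chi)$, where $C$ depends only on
$d$ and on the constants in these mesh conditions. If
$\beta_-\ge\ell\,|\Omega|$, the same holds when $K$ is replaced by $K+mm^T$ in
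the first diagonal block of the system, with the preconditioner unchanged.
\end{theorem}
\begin{proof}
A scaling argument on each element shows that $K$ and $\tilde K$ are spectrally
equivalent, with constants that depend on $d$ and the shape regularity. In the
first setting, Lemma~\ref{lem:pert} therefore applies with
$\theta^{-1}\cE\le\cE'\le\theta\cE$.

In the second setting, take $w'=\Pi w$ as the unknown. Since
$w^T(M\otimes B)u=(w')^T(M_0\otimes B)u$, the coupling becomes the lumped one.
The scalar matrix in the second diagonal block becomes $\Pi^{-T}K\Pi^{-1}$, and
we must show that it is spectrally equivalent to $K$. The element matrices give
\[
M_0/(d+2)\le M\le M_0,\qquad M_0-M\le Ch^2K .
\]
Thus $\Pi$ is a symmetric operator with spectrum in $[1/(d+2),1]$, and
\[
\|v-\Pi v\|^2\le\ip{v-\Pi v}{v}\le Ch^2\,v^TKv,\qquad
\|v-\Pi^{-1}v\|\le(d+2)\|v-\Pi v\| .
\]
By the inverse inequality $v^TKv\le Ch^{-2}\|v\|^2$, both $\Pi$ and $\Pi^{-1}$
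are bounded in the seminorm of $K$. This is the required equivalence, and
Lemma~\ref{lem:pert} applies again.

The term $mm^T$ adds $|\sum_pm_pu_p|^2\le|\Omega|\,\|u\|^2$ to the first block.
We have $\beta_-\|u\|^2\le7\|(u,0)\|_{\cB}^2$. For $\cB_{\tt mw}$ this follows
from \eqref{eq:gap} and Lemma~\ref{lem:equiv}, and for $\cB_{\tt sw}$ it holds
by definition. If $\beta_-\ge\ell|\Omega|$, the added term is at most
$7\cB/\ell$, so it suffices to increase $\theta$ by $7$.
\end{proof}

For $N=2$, the second setting with the term $mm^T$ is the Newton system of
\cite{Kumar17}. On the unit square, the condition on $\beta_-$ then reads
$\eta\le1$.

\section{Conclusion}
An arbitrary truncation of the multicomponent Cahn-Hilliard system with constant
coefficients can be compensated by nodal weight matrices, as long as the system
is nonsingular. Under the mesh assumptions above, the condition number is
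bounded independently of the truncation, the number of phases, the mesh size,
the time step and the interface width. It grows at most logarithmically with the
contrast $\chi$. We do not know whether another choice of nodal weights removes
this logarithm. The analysis takes the weights to be computed exactly, and does
not cover degenerate mobilities. The constants have not been optimized, and no
numerical experiments have been carried out. The setup needs a number of solves
that grows with $N$, so its cost in practice remains to be measured.

\end{document}
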